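# Sparse and Stable Fractional Packing in Ideal Clutters

Claude

*Autonomous unpublished manuscript*

## Abstract

Matsuoka's scheme finds an optimal fractional packing with at most $n$ edges in an ideal clutter on $n$ vertices, but its output can be exponentially sensitive to the capacities. We ask whether an optimal packing can be both sparse and stable. For $1\le k\le n$, we give a randomized algorithm that always returns an optimal packing with at most $n+k$ edges. If it is run on two capacity functions with the same random seed, the expected $\ell_1$-distance between the outputs is at most $n^{O(n/k)}$ times the distance between the inputs. Thus $\lceil(1+\varepsilon)n\rceil$ edges allow a polynomial factor for every fixed $\varepsilon>0$. The algorithm calls Matsuoka's scheme $O(n^2)$ times and assumes deterministic minimization oracles for the clutter and its blocker. Without ideality, an exponential factor can be unavoidable however many edges are used.

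## 1 Introduction

Let $\mathcal C=(V,\mathcal E)$ be a *clutter*, that is, a family $\mathcal E$ of pairwise incomparable subsets, called *edges*, of a set $V$ of $n$ *vertices*. We assume $\mathcal E\ne\emptyset$ and $\emptyset\notin\mathcal E$. The minimal sets meeting every edge form the *blocker* $(V,\mathcal B)$. For a capacity function $w\in\mathbb R_+^V$, put
$$\tau(w)=\min\{w(B)\mid B\in\mathcal B\}.$$
A *packing* is a vector $y\in\mathbb R_+^{\mathcal E}$ whose *load* $\sum_E y_E\chi_E$ is at most $w$. Its *value* is $\sum_E y_E$. The clutter is *ideal* if the maximum value equals $\tau(w)$ for every $w$. Paths between two terminals, rooted arborescences, $T$-joins and dijoins all form ideal clutters.

Extending work of Gabow and Manu [6] and Barahona [1], Matsuoka [10] gave a greedy scheme that finds an optimal packing with at most $n$ edges in any ideal clutter. The clutter of singletons shows that $n$ edges may be needed. However, a small change of $w$ can cause an exponentially larger change in the output, even for dijoins (Proposition 4.1). This raises the question of whether such sparsity is compatible with stability.

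We measure stability with shared randomness, following Kumabe and Yoshida [9]. Throughout, $\|\cdot\|$ is the $\ell_1$-norm. A *rule* assigns an optimal packing $y_\theta(w)$ to every capacity function $w$ and every value of a random seed $\theta$. It is *$C$-stable* if
$$\mathbb E_\theta\,\|y_\theta(w)-y_\theta(w')\|\le C\,\|w-w'\|\qquad\text{for all }w,w'\in\mathbb R_+^V .$$
The two computations share only the seed, and neither sees the other's input. For a fixed seed, the rule need not be continuous.

The earlier results known to us give sparsity and stability separately. A lexicographically optimal packing has at most $n$ edges and is continuous and piecewise linear in $w$ (compare Walkup and Wets [14]), but Cramer's rule gives only $C=n^{O(n)}$. For lattice polytopes with small facet coefficients, Straszak and Vishnoi [13] proved that changing the marginals by $\delta$ changes the maximum entropy distribution by at most $\mathrm{poly}(n,\log(1/\delta))\sqrt\delta$. Floater, Gillette and Sukumar [4] bounded the gradients of Wachspress coordinates on simple polytopes. At an interior point, both of these choices use every vertex of the polytope. Other work [2, 7, 12] bounds how much a *given* convex decomposition must change when the point moves. There the new decomposition depends on the old one.

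In this paper we construct, for every ideal clutter and every $1\le k\le n$, an $n^{O(n/k)}$-stable rule that uses at most $n+k$ edges. For constant $k$ this has the same form as the bound from Cramer's rule, and for $k=\lceil\varepsilon n\rceil$ it is polynomial. The packings are exactly optimal, and the bound does not depend on the size of the capacities. The rule is computed with the two oracles of [10].

Several ingredients come from elsewhere. We bound the support by Siegel's pigeonhole argument, as Eisenbrand and Shmonin [3] did for integer cones. The truncation in Lemma 3.2 is close to an argument of Garber and Hazan [7]. Lemma 3.3 uses local volume maximization, as in Gu and Eisenstat [8]. Treating large multiplicities as free variables is modeled on Orlin's abundant arcs [11].

Section 2 collects preliminary facts, and Section 3 describes and analyzes the algorithm. Section 4 gives examples of instability, including one for maximum entropy packings. Section 5 treats dijoins, integral packings and $0/1$ polytopes.

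## 2 Preliminaries

Let $\mathcal C$ be ideal and put $d=n+1$. The *generators* are the vectors $(\chi_E,1)$ for $E\in\mathcal E$ and $(\chi_v,0)$ for $v\in V$. Let $A$ be the matrix with these columns. They are nonzero $0/1$ vectors, so $\|\lambda\|\le\|A\lambda\|\le d\|\lambda\|$ for $\lambda\ge0$. By ideality, they generate the cone
$$K=\{(u,\gamma)\mid u\ge 0,\ 0\le\gamma\le\tau(u)\}.$$
If $\lambda\ge0$ and $A\lambda=(w,\tau(w))$, then the edge coordinates of $\lambda$ form an optimal packing for $w$.

As in [10], **Oracle MINC** returns a minimum cost member of $\mathcal E$ for nonnegative costs, and **Oracle MINB** does the same for $\mathcal B$. We assume that an oracle always gives the same answer to the same query. We resolve all other choices by fixed rules.

**Theorem 2.1** (Matsuoka [10]). *In an ideal clutter, an optimal packing with at most $n$ edges can be found with at most $n$ calls to MINC and at most $n^2$ calls to MINB.*

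Hence any $(u,\gamma)\in K$ can be written as a nonnegative combination of at most $2n$ generators: compute an optimal packing for $u$, lower its multiplicities until the value is $\gamma$, and fill the unused capacity with the generators $(\chi_v,0)$.

Ideality also gives the following membership criterion.

**Lemma 2.2.** *Let $T$ be a set of generators, let $p\in K$, and let $q\in p+\operatorname{span}T$. Suppose that $\|q-A\lambda\|\le\sigma$ for some $\lambda\ge0$ with $\lambda_a\ge\sigma$ for all $a\in T$. Then $q\in K$.*

*Proof.* The cone $K$ is defined by inequalities $h^\top x\ge0$, where $h$ is a unit vector or $(\chi_B,-1)$ with $B\in\mathcal B$. If $h$ is orthogonal to $T$, then $h^\top q=h^\top p\ge0$. Otherwise, integrality gives $h^\top a\ge1$ for some $a\in T$, so $h^\top A\lambda\ge\sigma$. Since $\|h\|_\infty=1$, we obtain $h^\top q\ge0$. □

We use two kinds of random rounding. Let $\theta$ be uniform in $[0,1)$. For $r\in\mathbb R^d$ and $\eta>0$, put
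$$[r]_{\eta,\theta}=\eta\lfloor r/\eta+\theta\mathbf 1\rfloor ,$$
where the floor is taken coordinatewise. Then $\|[r]_{\eta,\theta}-r\|_\infty<\eta$. For $p>0$, let $t_\theta(p)$ be the least number $2^j$, $j\in\mathbb Z$, that is at least $(1+\theta)p$. Then $p\le t_\theta(p)<4p$. Put $t_\theta(0)=0$.

**Lemma 2.3.** *We have $\Pr([r]_{\eta,\theta}\ne[r']_{\eta,\theta})\le\|r-r'\|/\eta$. If $p>0$ and $0\le p'\le p$, then $\Pr(t_\theta(p)\ne t_\theta(p'))\le 8(p-p')/p$.*

*Proof.* The $i$th coordinates differ with probability at most $|r_i-r_i'|/\eta$, which proves the first claim.

For the second, we may assume $p'\ge p/2$. If the outcomes differ, then $q=t_\theta(p')$ satisfies $(1+\theta)p'\le q<(1+\theta)p$. So $q$ is one of the two powers of two in $[p/2,2p)$. Each of them confines $\theta$ to an interval of length $q/p'-q/p\le4(p-p')/p$. □

## 3 A Stable Packing Scheme

Fix an integer $k$ with $1\le k\le n$, and put
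$$s=n+k+1,\qquad L=s^{\lceil d/k\rceil},\qquad M=s^2L,\qquad \Lambda=M^5 .$$
We will often use $s\ge3$, $d\le s-1$ and $M\ge s^4\ge81$.

The algorithm approximates $(w,\tau(w))$ at finer and finer scales by random rounding, and repairs a sparse decomposition after each refinement. Two inputs at distance $\delta$ are separated at scale $t$ with probability proportional to $\delta/t$, and the resulting difference is proportional to $t$. Every scale therefore contributes the same amount to the stability bound, so we must limit the number of scales visited. We do this by letting generators with large multiplicity absorb part of the error linearly.

### 3.1 Repair of a Sparse Decomposition

A set $S$ of generators *absorbs* a generator $a$ if $a=Az$ for some $z$ supported on $S$ with $\|z\|_2\le sL$. The entries of $z$ may be negative. This can be tested by computing a solution of least Euclidean norm.

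Call a set *lean* if it can be ordered so that no member is absorbed by the set of its predecessors. Subsets of lean sets are lean. A lean set remains lean when we add a generator that it does not absorb.

**Lemma 3.1.** *A lean set has at most $s-1=n+k$ members.*

*Proof.* Let $a_1,\dots,a_s$ be generators. There are $L^s$ choices of $c\in\{0,\dots,L-1\}^s$, and the sum $\sum_i c_ia_i$ takes fewer than $(sL)^d$ values. Since $L^k\ge s^d$, we have $L^s\ge(sL)^d$, so two sums coincide.

This gives a nontrivial integer relation among the $a_i$ with coefficients of absolute value less than $L$. Solving for the last generator that occurs in it shows that this generator is absorbed by its predecessors. □

**Insertion**

**Input:** A vector $\mu\ge0$ with lean support, a generator $a$, and $\alpha>0$.

**Step 1:** If $\operatorname{supp}\mu$ does not absorb $a$, set $\mu_a\leftarrow\alpha$ and stop.

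**Step 2:** Take a vector $z$ witnessing absorption, and the largest $\beta\le\alpha$ with $\mu+\beta z\ge0$. Set $\mu\leftarrow\mu+\beta z$ and $\alpha\leftarrow\alpha-\beta$. If $\alpha>0$, return to Step 1.

When Step 1 stops, $a$ was outside the support, because a set absorbs its own members. The support stays lean. It shrinks before every return to Step 1, so there are at most $s$ iterations.

Each witness satisfies $\|z\|\le\sqrt s\cdot sL\le M$. Thus, for the input value of $\alpha$, the procedure adds $\alpha a$ to $A\mu$ and changes $\mu$ by at most $M\alpha$.

**Lemma 3.2.** *Given $\mu\ge0$ with lean support and $g\in K$, one can compute a vector $\mu'=\mathrm{Repair}(\mu,g)\ge0$ with lean support such that*
$$A\mu'=g,\qquad\|\mu'-\mu\|\le s^2M\,\|g-A\mu\| .$$
*The computation uses Theorem 2.1 once and performs at most $2n$ insertions.*

*Proof.* Put $\sigma=\|g-A\mu\|$, $\mu^-_a=\max\{\mu_a-\sigma,0\}$ and $q=g-A\mu^-$. Lemma 2.2, with $p=g$, $T=\operatorname{supp}\mu^-$ and $\lambda=\mu-\mu^-$, shows that $q\in K$. Moreover,
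$$\|\mu-\mu^-\|\le(s-1)\sigma,\qquad \|q\|\le(1+d(s-1))\sigma .$$
Decompose $q$ into generators and insert them into $\mu^-$ one at a time. Their coefficients sum to at most $\|q\|$. Hence the total change is at most $(s-1)\sigma+M(1+(s-1)^2)\sigma\le s^2M\sigma$. □

### 3.2 Choice of a Well-Conditioned Subset

Expressing a vector in the span of some generators may require exponentially large coefficients. We therefore use a well-conditioned subset that almost spans the others. Distances in this subsection are Euclidean.

**Lemma 3.3.** *For a lean set $T$, one can find in polynomial time a subset $J\subseteq T$ with the following properties, where $\Pi_T$ is the orthogonal projection onto $J^\perp$.*

1. *$\|\Pi_Ta\|_2\le M^{-3}$ for every $a\in T$.*
2. *There is a linear map $R_T$, with values supported on $J$, such that $r=AR_Tr+\Pi_Tr$ and $\|R_Tr\|\le4dM^3\|r\|_2$ for all $r\in\mathbb R^d$.*

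*Proof.* Start with $J=\emptyset$, and repeat the following operations while either applies. Add a member of $T$ whose distance from $\operatorname{span}J$ exceeds $M^{-3}$. Remove a member $b\in J$ whose distance from $\operatorname{span}(J\setminus\{b\})$ is less than $M^{-3}/4$.

The set $J$ stays linearly independent. Let $\operatorname{vol}J$ be the volume of the parallelepiped it spans. Each operation at least doubles $(2M^3)^{|J|}\operatorname{vol}J$. This quantity starts at $1$ and never exceeds $(2M^3\sqrt d)^d$, so there are $O(d\log M)$ operations.

At the end, the first property holds. Define $\xi=R_Tr$ by $r-\Pi_Tr=\sum_{b\in J}\xi_bb$. Taking the component orthogonal to $J\setminus\{b\}$ gives $|\xi_b|M^{-3}/4\le\|r\|_2$. Summing over $b\in J$ proves the second property. □

### 3.3 The Algorithm

The algorithm keeps a sparse vector $\mu\ge0$, a signed correction $\nu$, a residual $r\in\mathbb R^d$ and a scale $t$. The seed is a sequence of independent uniform numbers in $[0,1)$. Each execution of Step 1 or Step 2 reads the next number, denoted there by $\theta$.

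**Stable Packing in Ideal Clutters**

**Input:** A capacity function $w\ge0$ and a seed.

**Output:** An optimal packing with at most $n+k$ edges.

**Step 0:** (Initialization) Set $\mu\leftarrow0$, $\nu\leftarrow0$ and $r\leftarrow(w,\tau(w))$.

**Step 1:** (Start of a round) Set $t\leftarrow t_\theta(\|r\|)$. If $t=0$, return the edge coordinates of $\mu+\nu$.

**Step 2:** (Phase) Put $\eta=t/(2d\Lambda)$, write $A\mu+[r]_{\eta,\theta}=(u,\gamma)$, and let
$$g=(u+\eta\mathbf 1,\ \max\{\gamma-\eta,0\}).$$
Set $r\leftarrow A\mu+r-g$, then $\mu\leftarrow\mathrm{Repair}(\mu,g)$, and then $t\leftarrow t/\Lambda$.

**Step 3:** (Search for a gap) If this round has had fewer than three phases, or if some $\mu_a$ lies in $[\Lambda t,\Lambda^2t)$, go to Step 2.

**Step 4:** (Closing) For each $a$ with $0<\mu_a<\Lambda t$, add $\mu_aa$ to $r$ and set $\mu_a\leftarrow0$. Let $T=\operatorname{supp}\mu$. Set $\nu\leftarrow\nu+R_Tr$, and then $r\leftarrow\Pi_Tr$. Go to Step 1.

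The *scale* of a phase or closing is the value of $t$ on entry. Its *movement* is the norm of the change in $\mu$ plus the norm of the change in $\nu$.

**Lemma 3.4.** *After every step, $\mu$ is nonnegative with lean support, and*
$$A(\mu+\nu)+r=(w,\tau(w)),\qquad A\mu+r\in K .$$
*A phase of scale $t$ has movement at most $M^2t/4$. A closing of scale $t$ has movement at most $2M^4\Lambda t$. In that closing, $\|r\|\le s^2\Lambda t$ just before the projection, and $\|r\|\le s^3\Lambda t$ after it.*

*Proof.* The equation is preserved by construction. We prove the other claims by induction, together with the claim that $\|r\|\le t$ on entry to Steps 2 and 4. The latter holds after Step 1.

Consider a phase, and write $A\mu+r=(u^*,\gamma^*)\in K$. Then $u+\eta\mathbf 1\ge u^*$ and $0\le\max\{\gamma-\eta,0\}\le\gamma^*$. Since $\tau$ is monotone, $g\in K$.

Each coordinate of $g$ is within $2\eta$ of that of $A\mu+r$. So the new residual has norm at most $2d\eta=t/\Lambda$, and $\|g-A\mu\|\le2t$. By Lemma 3.2, the movement is at most $2s^2Mt\le M^2t/4$. The vector $A\mu+r$ does not change.

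In a closing, removing the small multiplicities also preserves $A\mu+r$. It gives
$$\|r\|\le t+(s-1)d\Lambda t\le s^2\Lambda t .$$
Hence $\|\Pi_Tr\|\le\sqrt d\,\|r\|_2\le s^3\Lambda t$, and the movement is at most $s\Lambda t+4s^3M^3\Lambda t\le2M^4\Lambda t$.

The projection changes $A\mu+r$ by a vector in $\operatorname{span}T$. By Step 3, every $a\in T$ has $\mu_a\ge\Lambda^2t\ge\|\Pi_Tr\|$. Thus $A\mu+\Pi_Tr\in K$ by Lemma 2.2. □

**Lemma 3.5.** *A round with initial scale $t_0$ has total movement at most $M^2t_0$. The total movement from the start of a closing of scale $t$ onward is at most $\Lambda^2t/2$. The total movement from the start of a phase of scale $t$ onward is at most $\Lambda t$.*

*Proof.* Within one round, the phases of scale at most $t$ have total movement at most $M^2t/2$. A round with initial scale $t_0$ can close only at a scale $t\le t_0/\Lambda^3$. Its movement is therefore at most $M^2t_0/2+2M^4t_0/\Lambda^2\le M^2t_0$.

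The next round has initial scale at most
$$4s^3\Lambda t\le2M\Lambda t\le t_0/2 .$$
Summing a geometric series, the movement from this closing onward is at most $2M^4\Lambda t+4M^3\Lambda t\le\Lambda^2t/2$.

Finally, the first closing after a phase of scale $t$ has scale at most $t/\Lambda$. This gives the bound $M^2t/2+\Lambda t/2\le\Lambda t$. □

**Lemma 3.6.** *For every seed, there are at most $s-1$ rounds, each with at most $2s+1$ phases. The output is an optimal packing with at most $n+k$ edges.*

*Proof.* Suppose that Step 3 finds $\mu_a\in[\Lambda t,\Lambda^2t)$. The remaining phases of the round change $\mu_a$ by at most $M^2t/2$, so it stays above $t$ during these phases. Two or more phases later, the tested interval lies below $t$. Thus $a$ obstructs at most two tests, and it stays in the support during these phases. By Lemma 3.1, the round has at most $3+2(s-1)$ phases.

Next, suppose that $a$ belongs to the set $T$ of Step 4 for the first time, at scale $t$. On entry to this closing, $\nu_a=0$ and $\mu_a\ge\Lambda^2t$. By Lemma 3.5, both $\mu_a$ and $\mu_a+\nu_a$ remain positive from then on. So the successive sets $T$ are nested. After every closing, $\mu+\nu$ is nonnegative and supported on $T$.

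We claim that every round enlarges $T$. Let $\mu^0$, $r^0$ and $t_0>0$ be the values at the start of a round, and put $T^0=\operatorname{supp}\mu^0$. Then $\Pi_{T^0}r^0=r^0$. This includes the first round, where $T^0=\emptyset$. Let $\mu$ and $r$ be the values just before the projection that closes the round. We have
$$r^0=A(\mu-\mu^0)+r .$$
If $\operatorname{supp}\mu\subseteq T^0$, apply $\Pi_{T^0}$ to this equation. Lemmas 3.3–3.5 give
$$\|r^0\|_2\le M^{-3}\|\mu-\mu^0\|+\|r\|\le\frac{t_0}{M}+\frac{s^2t_0}{\Lambda^2}\le\frac{2t_0}{M}.$$
But $\|r^0\|_2\ge\|r^0\|/\sqrt d>t_0/(4s)$, which contradicts $M>8s$. This proves the claim.

Since $|T|\le s-1$, the algorithm stops with $r=0$ after at most $s-1$ rounds. At that point $A(\mu+\nu)=(w,\tau(w))$, which proves the last assertion. □

**Lemma 3.7.** *The algorithm defines an $M^{12}$-stable rule.*

*Proof.* Run it on $w$ and $w'$ with the same seed, using primes for the second run. Put
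$$\delta=\|(w,\tau(w))-(w',\tau(w'))\|\le2\|w-w'\| .$$
Call the executions of Steps 1 and 2 *random steps*. By Lemma 3.6, a run has at most $2s^2$ of them. The runs *separate* at the first random step in which the rounded values differ.

Before separation, the runs execute the same steps and have the same $\mu$ and $t$. The difference $r-r'$ is changed only by orthogonal projections, so $\|r-r'\|_2\le\delta$ and $\|r-r'\|\le\sqrt d\,\delta$. Each closing adds $R_T(r-r')$ to $\nu-\nu'$. Hence, up to separation,
$$\|(\mu+\nu)-(\mu'+\nu')\|\le(s-1)\cdot4dM^3\delta\le M^4\delta .$$
The distance between the outputs is at most this bound plus the movement of both runs from the separating step onward.

Fix an index $i$, and condition on values of the first $i-1$ seed entries for which the runs reach their $i$th random step without separating. The $i$th entry is still uniform.

If this step is a phase of scale $t$, Lemma 2.3 bounds the probability of separation by $\sqrt d\,\delta/\eta\le2s^2\Lambda\delta/t$. By Lemma 3.5, the two runs then move by at most $2\Lambda t$ in total. The expected contribution is at most $4s^2\Lambda^2\delta$.

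If the step is Step 1, let $p=\max\{\|r\|,\|r'\|\}$. When $p=0$, both runs stop. Otherwise they separate with probability at most $8\sqrt d\,\delta/p$, and then move by at most $8\Lambda p$ in total. The expected contribution is at most $64\sqrt d\,\Lambda\delta\le4s^2\Lambda^2\delta$.

Summing over $i$, the expected distance between the outputs is at most
$$M^4\delta+8s^4\Lambda^2\delta\le9M^{11}\delta\le M^{12}\|w-w'\| .\qquad\square$$

There are $O(n^2)$ phases, each using Theorem 2.1 once. The remaining work consists of polynomially many arithmetic and rounding operations.

For rational $w$, the seed entries are used only in comparisons with rational numbers, and all stored numbers have polynomial length. Their magnitudes are bounded by Lemma 3.5. For their denominators, write a common denominator as $2^eD$. An iteration of the scheme of [10] divides only by an integer less than $n$. An insertion step, a projection, or a rounding in Step 2 multiplies $D$ by an integer of length polynomial in $n$. Step 1 raises $e$ by at most $\lceil\log_2D\rceil$, because $t\ge\|r\|\ge2^{-e}/D$ when $r\neq0$.

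We have proved the following.

**Theorem 3.8.** *Let $\mathcal C$ be an ideal clutter on $n$ vertices, given by deterministic oracles MINC and MINB, and let $1\le k\le n$. For every seed $\theta$ and every $w\ge0$, the algorithm returns an optimal packing $y_\theta(w)$ with at most $n+k$ edges. For all $w,w'\ge0$,*
$$\mathbb E_\theta\|y_\theta(w)-y_\theta(w')\|\le(n+k+1)^{12\lceil(n+1)/k\rceil+24}\,\|w-w'\| .$$
*The algorithm makes $O(n^3)$ calls to MINC and $O(n^4)$ calls to MINB, and performs polynomially many other operations, uniformly in $k$.*

## 4 Unstable Packings

This section shows that two existing choices of optimal packings can be exponentially sensitive, and that ideality cannot be dropped from Theorem 3.8.

**Proposition 4.1.** *There are dijoin clutters on $n$ vertices, and a deterministic oracle MINC, for which the scheme of [10] is not $C$-stable unless $C\ge2^{\Omega(n)}$.*

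*Proof.* Take a directed path of length $m$, and replace its $i$th arc by parallel arcs $v_i,\bar v_i$. A dijoin contains exactly one arc of each pair. For $1\le j\le m+1$, let $E_j$ be the dijoin that contains $v_i$ precisely when $i\in\{j,j+1,j+3\}$. Let MINC break ties in favor of $E_1,\dots,E_{m+1}$, in this order.

Every dijoin meets every dicut once. The scheme therefore repeatedly takes the preferred dijoin that avoids the exhausted arcs, and gives it the least remaining capacity of its arcs. On input $w=\sum_jy_j\chi_{E_j}$ with all $y_j>0$, it returns $y$, since iteration $j\le m$ exhausts exactly $v_j$.

Put $z_1=1$ and $z_j=-z_{j-1}-z_{j-3}$ for $2\le j\le m$, with $z_j=0$ for $j\le0$. Put $z_{m+1}=-\sum_{j\le m}z_j$. For small $\epsilon>0$, replacing $y$ by $y+\epsilon z$ changes only $w(v_1)$ and $w(\bar v_1)$, each by $\epsilon$ in absolute value. The signs of $z_1,\dots,z_m$ alternate, so $|z_j|=|z_{j-1}|+|z_{j-3}|$ for $2\le j\le m$. Hence $|z_m|\ge2^{\lfloor(m-1)/3\rfloor}$. □

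**Proposition 4.2.** *The following bounds hold for every $C$-stable rule, with no restriction on the number of edges.*

1. *For even $n$, some ideal clutter on $n$ vertices requires $C\ge(n-1)/2$.*
2. *For $n=6m+1$, some clutter on $n$ vertices requires $C\ge3(2^m-1)$.*

*Proof.* For the first claim, take the edges of an undirected path on $n$ vertices. This clutter is ideal by total unimodularity. Compare $w=\mathbf 1$ with the function obtained by setting both end capacities to zero. The optimal packings are unique and are at distance $n-1$, while the capacities are at distance $2$.

For the second claim, take the edges
$$P_i=\{p_i,v_i\},\qquad Q_i=\{q_i,v_i\},\qquad S_i=\{p_i,q_i,v_{i-1}\}\qquad(1\le i\le m),$$
and glue two copies of this clutter at $v_m$. The characteristic vectors are linearly independent: in each copy, a vanishing load at $v_0,p_1,q_1,v_1,\dots$ forces the coefficients of $S_1,P_1,Q_1,S_2,\dots$ to vanish in turn.

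Give $p_i$ and $q_i$ weight $2^{-i-1}$, and give $v_i$ weight $1-2^{-i-1}$. All weights are positive, and every edge has weight $1$. The value of a packing is thus the weighted sum of its load. Consequently, every $y\ge0$ is the unique optimal packing when $w$ is its own load.

Define $c$ by $c_{P_i}=c_{Q_i}=-c_{S_i}=2^{i-1}$ on the first copy, with opposite signs on the second. Its load cancels except at the two copies of $v_0$, and
$$\|c\|=6(2^m-1),\qquad\Big\|\sum_Ec_E\chi_E\Big\|=2,\qquad\sum_Ec_E=0. \tag{1}$$
Comparing the positive and negative parts of $c$ proves the claim. □

**Proposition 4.3.** *There are ideal clutters on $n$ vertices for which the rule choosing the optimal packing of maximum entropy $-\sum_Ey_E\log y_E$ is not $C$-stable unless $C\ge2^{\Omega(\sqrt n)}$.*

*Proof.* Let $(X,\mathcal F)$ and $c$ be the clutter and vector in (1), and let $\ell$ be an integer to be chosen. Add a vertex $o$, and a pair of vertices $e_{F,i},e'_{F,i}$ for each $F\in\mathcal F$ and $1\le i\le\ell$. Let $\mathcal C$ be the clutter whose blocker consists of $\{o\}$ and the triples $\{x,e_{F,i},e'_{F,i}\}$ with $x\in F$.

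The triples have the incidence matrix of a bipartite graph with some columns repeated, which is totally unimodular. So the blocker is ideal. The blocker of an ideal clutter is ideal [5], and hence $\mathcal C$ is ideal.

An edge of $\mathcal C$ consists of $o$, a possibly empty union $U$ of members of $\mathcal F$, and one vertex from each pair $(F,i)$ with $F\not\subseteq U$. If $U$ contains $j(U)$ members of $\mathcal F$, there are $2^{\ell(|\mathcal F|-j(U))}$ such edges.

Choose $\xi\in\mathbb R^X$ with $2^{-|F|}\xi(F)=c_F$ for all $F\in\mathcal F$. Solving backward from $\xi(v_m)=0$ gives $\|\xi\|\le2^{O(m)}$. For $\sigma$ near zero, put
$$\gamma_x=\tfrac12e^{\sigma\xi(x)}<1,\qquad y^\sigma_E=2^{\ell(1-|\mathcal F|)}\prod_{x\in E\cap X}\gamma_x .$$
Let $w^\sigma$ equal the load of $y^\sigma$ on $X\cup\{o\}$, and a sufficiently large constant elsewhere. Then $y^\sigma$ is optimal, because it saturates $o$.

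Any optimal packing $y$ has the same value as $y^\sigma$, and therefore
$$-\sum_Ey_E\log y_E\le-\sum_Ey_E\log y^\sigma_E\le-\sum_Ey_E^\sigma\log y_E^\sigma .$$
The first inequality is Gibbs' inequality and is strict for $y\ne y^\sigma$. The second follows from $\gamma_x<1$ and the capacity constraints on $X$. So $y^\sigma$ is the maximum entropy packing.

Now differentiate at $\sigma=0$. The total multiplicity of the edges with $E\cap X=U$ has derivative $0$ for $U=\emptyset$ and $c_F$ for $U=F\in\mathcal F$. For every other $U$ we have $j(U)\ge2$, so the derivative is at most $2^{-\ell}\|\xi\|$ in absolute value. By (1),
$$\Big\|\frac{dy^\sigma}{d\sigma}\Big\|\ge6(2^m-1),\qquad \Big\|\frac{dw^\sigma}{d\sigma}\Big\|\le2+(|X|+1)2^{|X|-\ell}\|\xi\| .$$
For a suitable $\ell=O(m)$, the last expression is at most $3$, and $n=O(m^2)$. □

## 5 Applications — Dijoins, Integral Packings and Polytopes

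The dijoins of a weakly connected digraph with at least one dicut form an ideal clutter, and both oracles have deterministic polynomial-time implementations (see [10, Section 4]). Theorem 3.8 gives the following.

**Corollary 5.1.** *Let $0<\varepsilon\le1$. For such a digraph with $m$ arcs and rational capacities, an optimal fractional packing of at most $\lceil(1+\varepsilon)m\rceil$ dijoins can be computed in randomized polynomial time by an $m^{O(1/\varepsilon)}$-stable rule.*

The next two results are existence statements, and we claim no running time for them. A clutter has the *MFMC property* if every integral $w\ge0$ admits an integral packing of value $\tau(w)$. Such a clutter is ideal.

**Corollary 5.2.** *For a clutter with the MFMC property, there is a rule on integral capacities that returns optimal integral packings with at most $4n$ edges and is $n^{O(1)}$-stable.*

*Proof.* Let $y=y_\theta(w)$ with $k=n$. The packing $y-\lfloor y\rfloor$ has an integer value less than $2n$, and it fits in the integral capacity left by $\lfloor y\rfloor$. Replace it by an integral packing of the same value.

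The result has at most $4n$ edges and is within distance $4n$ of $y$. Distinct integral capacities are at distance at least $1$, so the stability constant increases by at most $8n$. □

**Theorem 5.3.** *Let $P\subseteq\mathbb R^n$ be a $0/1$ polytope described by integer inequalities whose coefficients and right-hand sides have absolute value at most $\Delta$, and let $1\le k\le n$. There is a randomized rule that writes every $x\in P$ exactly as a convex combination $\lambda_\theta(x)$ of at most $n+k$ vertices, with*
$$\mathbb E_\theta\|\lambda_\theta(x)-\lambda_\theta(x')\|\le\Delta^{12}n^{O(n/k)}\|x-x'\| .$$

*Proof.* Use the generators $(v,1)$ for the vertices $v$ of $P$, let $K$ be their cone, and start with $r=(x,1)$. Lemma 2.2 holds with the hypothesis $\lambda_a\ge\Delta\sigma$. Redefine $M=\Delta s^2L$, keeping $\Lambda=M^5$.

In Lemma 3.2, truncate by $\Delta\sigma$ and use any fixed decomposition of $q$. An insertion still moves $\mu$ by at most $s^2L\alpha$, so the bound $s^2M\sigma$ remains valid.

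In Step 2, let $g$ be the lexicographically least point of $K$ within $\ell_\infty$-distance $\eta$ of $A\mu+[r]_{\eta,\theta}$. It exists because $A\mu+r$ is such a point, and it is within $\ell_\infty$-distance $2\eta$ of $A\mu+r$.

In a closing, Lemma 2.2 applies because $\Lambda^2t\ge\Delta s^3\Lambda t$. The rest of the analysis is unchanged. □

For example, matroid polytopes, matroid intersection polytopes and matching polytopes have $\Delta\le n$.

## 6 Conclusions

In an ideal clutter, allowing $\varepsilon n$ edges beyond Matsuoka's bound makes optimal packings polynomially stable in expectation over a shared seed. We have not tried to optimize the exponent, and our lower bound for ideal clutters is only linear.

Two questions remain open. We do not know whether $n$ edges already allow a polynomial bound, so the dependence on $k$ in Theorem 3.8 may not be necessary. We also do not know whether a deterministic rule can combine $O(n)$ edges with polynomial stability.

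## References

[1] F. Barahona: Fractional packing of T-joins. *SIAM Journal on Discrete Mathematics*, 17, 2004, pp. 661–669.

[2] F. V. Difonzo: The polytope of generalized barycentric representations: geometry, sensitivity, and interpolation. arXiv:2306.00710.

[3] F. Eisenbrand and G. Shmonin: Carathéodory bounds for integer cones. *Operations Research Letters*, 34, 2006, pp. 564–568.

[4] M. S. Floater, A. Gillette, and N. Sukumar: Gradient bounds for Wachspress coordinates on polytopes. *SIAM Journal on Numerical Analysis*, 52, 2014, pp. 515–532.

[5] D. R. Fulkerson: Blocking and anti-blocking pairs of polyhedra. *Mathematical Programming*, 1, 1971, pp. 168–194.

[6] H. N. Gabow and K. S. Manu: Packing algorithms for arborescences (and spanning trees) in capacitated graphs. *Mathematical Programming*, 82, 1998, pp. 83–109.

[7] D. Garber and E. Hazan: A linearly convergent variant of the conditional gradient algorithm under strong convexity, with applications to online and stochastic optimization. *SIAM Journal on Optimization*, 26, 2016, pp. 1493–1528.

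[8] M. Gu and S. C. Eisenstat: Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM Journal on Scientific Computing*, 17, 1996, pp. 848–869.

[9] S. Kumabe and Y. Yoshida: Lipschitz continuous algorithms for graph problems. *Proceedings of FOCS*, 2023.

[10] Y. Matsuoka: Fractional packing in ideal clutters. METR 2007–04, University of Tokyo, 2007.

[11] J. B. Orlin: A faster strongly polynomial minimum cost flow algorithm. *Operations Research*, 41, 1993, pp. 338–350.

[12] J. Peña and D. Rodríguez: Polytope conditioning and linear convergence of the Frank–Wolfe algorithm. *Mathematics of Operations Research*, 44, 2019, pp. 1–18.

[13] D. Straszak and N. K. Vishnoi: Maximum entropy distributions: bit complexity and stability. *Proceedings of COLT*, 2019. arXiv:1711.02036.

[14] D. W. Walkup and R. J.-B. Wets: Lifting projections of convex polyhedra. *Pacific Journal of Mathematics*, 28, 1969, pp. 465–475.
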